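\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[section]{placeins}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}

\title{\textbf{Which Labels Can Model Choice Skip?}\\[2mm]
\large\textbf{A Short Proof of the Label Limits for Selective Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kuboyama proved three limits for choosing among $K$ selective classifiers
that share their predictions and have independent uniform confidence
orders. The prelabel lower bound tends to a quarter of the pool. With iid
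errors, a minimum certificate asymptotically takes at least half, and
exactly half when $K=2$, while the fraction read by any exact policy tends
to one. We give a shorter, self-contained proof. Flipping labels shows
that every certificate contains nearly all rows that support the winner.
Counting these rows gives the certificate limit. A policy cannot tell
whether an unread row is one of them, which gives the acquisition limit.
The proof treats all $K$ together and needs no covering program,
martingale or permutation variance formula. It also gives the certificate
limit $1-1/K$, which was left open for $K>2$, and shows that an exact
policy skips only $O(n^{3/4})$ of $n$ labels in expectation.
\end{abstract}

\section{Introduction}
Which labels can stay unread when we choose between selective classifiers?
Suppose the candidates predict the same classes and differ only in the
order in which they accept rows. The area under the generalized
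risk--coverage curve (AUGRC) charges more for an error accepted early
\citep{traub2024overcoming}, so the labels still decide the winner.

The main result of \citet[Propositions 2 and 3]{kuboyama2026labels}
measures this requirement when the orders are random. For two candidates,
a bound computed before labeling, the smallest sufficient label set, and
the labels read by any exact policy approach the fractions $1/4$, $1/2$
and $1$ of the pool. The original proof obtains the half by analyzing the
optimum of a covering program. It obtains the last limit separately, by
following a martingale along the policy's queries. Both arguments are
then extended to more candidates pair by pair.

We derive both limits from one observation. Give each row's centered rank
weights a sign determined by its label. A row \emph{supports} the winner
unless the winner has the strictly worst signed weight there. Winning
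margins are small, so a certificate can omit few supporting rows. By
symmetry, a fraction about $1-1/K$ of the rows are supporting. Every row
that a policy skips would be supporting under at least one of its two
labels, so the policy can skip few rows of any kind.

This note contributes the following.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item \textbf{One inequality controls certificates and policies.} A
deterministic bound on omitted supporting rows
(Proposition~\ref{prop:flip}) and an elementary variance bound
(Proposition~\ref{prop:cube}) yield every assertion of the two original
propositions. No result of the original paper is assumed.
\item \textbf{The shorter proof gives more.} With no further argument, it
determines the certificate limit for every $K$, removes the iid assumption
from that limit, and gives a rate for acquisition
(Theorem~\ref{thm:main}).
\end{enumerate}

Section~\ref{sec:setting} defines the three label counts.
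Section~\ref{sec:flip} contains the deterministic step and
Section~\ref{sec:random} proves the limits. Section~\ref{sec:related}
credits the ideas we borrow, and Section~\ref{sec:discussion} compares
the two proofs.

\section{Setting}
\label{sec:setting}
We use the definitions of \citet{kuboyama2026labels}, specialized to
shared predictions. There are $n$ rows and $K\ge2$ candidates, whose
common predictions are fixed in advance. Reading the label of row $i$
amounts to reading its loss $\ell_i\in\{0,1\}$. Candidate $j$ accepts row
$i$ at zero-based position $\rho_j(i)$, without ties. Its AUGRC,
multiplied by $2n^2$, is
\begin{equation}
 r_j=\sum_{i=1}^n w_{ji}\ell_i,\qquad w_{ji}=2n-2\rho_j(i)-1.
 \label{eq:risk}
\end{equation}
Each candidate's weights are a permutation of $1,3,\ldots,2n-1$ and have
average $n$. The \emph{winner} minimizes $r_j$, and ties go to the
smallest index.

\paragraph{Certificates.}
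A set of rows is a \emph{certificate} if no change to the losses outside
it changes the winner. Write $C$ for the smallest size of a certificate,
given the orders and the losses.

\paragraph{Policies.}
A policy $\pi$ reads rows one at a time. It chooses the next row, or
stops, using the predictions, the orders, the losses read so far and an
independent random seed. It is \emph{exact} if the rows read when it stops
always form a certificate. Write $N_\pi$ for their number.

\paragraph{The prelabel bound.}
The differences $w_{ji}-w_{ki}$ sum to zero over $i$, so the least possible
value of $r_j-r_k$ is $-\frac12\sum_i|w_{ji}-w_{ki}|$. To certify $k$
against $j$, the labels read must raise this least value by the deficit
\begin{equation}
 D_{jk}=\tfrac12\sum_i|w_{ji}-w_{ki}|+\mathbf1\{j<k\}.
 \label{eq:deficit}
\end{equation}
Row $i$ raises it by at most $|w_{ji}-w_{ki}|$. Let $m_{jk}$ be the fewest
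rows whose values $|w_{ji}-w_{ki}|$ total at least $D_{jk}$, or $\infty$
if no set of rows does. The \emph{prelabel bound} is
$\underline C=\min_k\max_{j\ne k}m_{jk}$. Thus
$\underline C\le C\le N_\pi$ for every exact policy.

\section{Certifying a choice by flipping labels}
\label{sec:flip}
In this section the orders and losses are arbitrary. Associate with row
$i$ the point $x_i=(x_{1i},\ldots,x_{Ki})$ of the cube
$Q=[-\frac12,\frac12]^K$, and define its \emph{votes} $v_{jki}$ and the
\emph{margins} $M_{jk}$, by
\begin{equation}
 x_{ji}=(2\ell_i-1)\,\frac{w_{ji}-n}{2n},\qquad
 v_{jki}=x_{ji}-x_{ki},\qquad
 M_{jk}=\sum_i v_{jki}=\frac{r_j-r_k}{n}.
 \label{eq:votes}
\end{equation}
The last equality uses $\sum_i(w_{ji}-w_{ki})=0$. A positive vote
$v_{jki}$ favors $k$ over $j$. Flipping $\ell_i$ negates all votes of row
$i$ and leaves the other rows unchanged.

Row $i$ \emph{supports} $k$ if $v_{jki}\ge0$ for at least one rival
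$j\ne k$. Let $S_k$ be the set of these rows, and let $S$ be this set for
the winner.

\begin{proposition}[Supporting rows]
\label{prop:flip}
The set $S$ is a certificate. For each $t>0$, every certificate contains
all but at most
\begin{equation}
 R_t=\sum_{1\le j<j'\le K}
 \Big(\#\{i:|v_{jj'i}|\le t\}+\frac{|M_{jj'}|}{2t}\Big)
 \label{eq:slack}
\end{equation}
rows of $S$.
\end{proposition}
\begin{proof}
Let $k$ be the winner. A row outside $S$ has $v_{jki}<0$ for every rival
$j$. Flipping such rows only increases the margins $M_{jk}$, so $S$ is a
certificate.

Now take any certificate, and let $F_j$ be the set of omitted rows with
$v_{jki}>t$. Flipping all of $F_j$ lowers $M_{jk}$ by at least $2t|F_j|$.
Since $k$ still wins, $|F_j|\le M_{jk}/(2t)$. For each omitted row $i\in S$
there is a rival $j$ with either $i\in F_j$ or $0\le v_{jki}\le t$.
Summing over the rivals gives the bound.
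\end{proof}

\begin{figure}[!htbp]
\centering\small
\begin{tabular}{cccccrrc}\toprule
Row $i$ & $w_{1i}$ & $w_{2i}$ & $w_{3i}$ & $\ell_i$ &
$8v_{21i}$ & $8v_{31i}$ & In $S$\\\midrule
1 & 7 & 5 & 1 & 0 & $+2$ & $+6$ & yes\\
2 & 5 & 1 & 7 & 0 & $+4$ & $-2$ & yes\\
3 & 3 & 7 & 5 & 1 & $+4$ & $+2$ & yes\\
4 & 1 & 3 & 3 & 0 & $-2$ & $-2$ & no\\
\bottomrule\end{tabular}
\caption{\textbf{Votes for three candidates on four rows.} The risks are
$(3,7,5)$, so candidate 1 wins. The vote columns sum to $8M_{21}=8$ and
$8M_{31}=4$.}
\label{fig:votes}
\end{figure}

\paragraph{A worked example.}
In Figure~\ref{fig:votes}, $S=\{1,2,3\}$. Flipping row 1 makes $M_{31}$
negative, and flipping rows 2 and 3 together makes $M_{21}$ negative.
Every certificate therefore contains row 1 and one of rows 2 and 3. The
margin can just absorb a flip of row 2, so $\{1,3\}$ is a minimum
certificate.

\section{How random ranks require labels}
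\label{sec:random}
\subsection{The three limits}
\begin{theorem}[Label limits]
\label{thm:main}
Fix $K\ge2$, let $\rho_1,\ldots,\rho_K$ be independent uniform
permutations, and let $n\to\infty$.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] $\underline C/n\to1/4$ in probability.
\item[(b)] If the loss vector is independent of the orders, with any
distribution, then $C/n\to1-1/K$ in probability.
\item[(c)] If in addition the losses are iid Bernoulli$(q)$ with $0<q<1$,
then every exact policy satisfies, for every $n$,
\[
 \E[n-N_\pi]\le\frac{3K^2n^{3/4}}{\min(q,1-q)}.
\]
Consequently $N_\pi/n\to1$ and $(N_\pi-C)/n\to1/K$ in probability,
uniformly over exact policies.
\end{enumerate}
\end{theorem}
Since $1-1/K\ge1/2$, with equality at $K=2$, the theorem contains
Propositions 2 and 3 of \citet{kuboyama2026labels} in full.

\subsection{Signed ranks fill the cube}
Divide $Q$ into $n^K$ equal subcubes and let $\Gamma$ be the grid of their
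centers. This grid is symmetric under $z\mapsto-z$. Hence, for any fixed
losses, each point $x_i$ is uniform on $\Gamma$. Two different rows are
also nearly independent, and that is enough for a law of large numbers.

\begin{proposition}[Row averages]
\label{prop:cube}
Under the assumptions of Theorem~\ref{thm:main}(b), let $f:Q\to[-1,1]$
have average $\bar f$ on $\Gamma$. Then
\begin{equation}
 \E\Big[\Big(\sum_i f(x_i)-n\bar f\Big)^2\Big]\le(2K+1)n.
 \label{eq:variance}
\end{equation}
If $f$ is Riemann integrable, $n^{-1}\sum_if(x_i)\to\int_Qf$ in
probability.
\end{proposition}
\begin{proof}
Condition on the losses. The rank vectors of two distinct rows $h,i$ are
distributed as two independent uniform draws from $\{0,\ldots,n-1\}^K$,
conditioned to differ in every coordinate. The excluded event has
probability at most $K/n$, so excluding it changes the mean of a
$[-1,1]$-valued variable by at most $2K/n$. Thus
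$\E[f(x_h)f(x_i)]\le\bar f^{\,2}+2K/n$. Adding $n$ variances, each at most
1, and $n(n-1)$ covariances, each at most $2K/n$, gives
\eqref{eq:variance}. The limit follows from Chebyshev's inequality,
because $\bar f$ is a Riemann sum.
\end{proof}

Apply \eqref{eq:variance} to candidates $j,k$ alone, with $f(z)=z_j-z_k$
and $\bar f=0$. It gives $\E|M_{jk}|\le\sqrt{5n}$. Also, given $x_{ki}$,
at most $2tn+1$ of the $n$ equally likely values of $x_{ji}$ lie within
distance $t$ of it. Taking $t=n^{-1/4}$ in \eqref{eq:slack} and writing
$R=R_t$, we obtain
\begin{equation}
 \E R\le\binom K2\Big(2tn+1+\frac{\sqrt{5n}}{2t}\Big)\le3K^2n^{3/4}.
 \label{eq:small}
\end{equation}

\subsection{Before labeling: one quarter}
The first limit asks how many of the largest votes carry half of the total
absolute vote.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $j\ne k$. The values $|v_{jki}|=|w_{ji}-w_{ki}|/(2n)$ do not involve
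the losses, so we may take these to be constant. For $s\in[0,1]$ put
$I_s=\{i:|v_{jki}|>s\}$. For $z$ uniform on $Q$, the distance $|z_j-z_k|$
has density $2(1-u)$ on $[0,1]$. Proposition~\ref{prop:cube} therefore
gives, in probability,
\[
 \frac{|I_s|}n\to(1-s)^2,\qquad
 \frac1n\sum_{i\in I_s}|v_{jki}|\to\int_s^12u(1-u)\,du.
\]
By \eqref{eq:deficit}, $D_{jk}/(2n^2)$ tends to half the integral over
$[0,1]$. The integrand is positive on $(0,1)$ and symmetric about $1/2$.
So, with probability tending to one, $I_s$ covers the deficit if $s<1/2$
and fails to cover it if $s>1/2$. As $I_s$ consists of the largest
absolute votes, $|I_{1/2+\varepsilon}|\le m_{jk}\le|I_{1/2-\varepsilon}|$
with probability tending to one, for each $\varepsilon\in(0,1/2)$. Hence
$m_{jk}/n\to1/4$ for each of the finitely many pairs, and
$\underline C/n\to1/4$.
\end{proof}

\subsection{With all labels: count the supporting rows}
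The second limit is the volume of a region of the cube.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Row $i$ fails to support $k$ exactly when coordinate $k$ is the unique
largest coordinate of $x_i$. By symmetry this region of $Q$ has volume
$1/K$. Proposition~\ref{prop:cube} gives $|S_k|/n\to1-1/K$ in probability
for all $K$ candidates simultaneously, and hence for the winner. Finally,
$|S|-R\le C\le|S|$ by Proposition~\ref{prop:flip}, and $R/n\to0$ in
probability by \eqref{eq:small}.
\end{proof}

\subsection{During labeling: flip one unread row}
Proposition~\ref{prop:flip} applies to every certificate, including the
one at which a policy stops. We therefore need not follow the policy
through time.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $U$ be the set of rows left unread and put $p=\min(q,1-q)$. Fix a row
$i$, and condition on the orders, the seed and all losses except $\ell_i$.
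The runs with $\ell_i=0$ and $\ell_i=1$ agree until row $i$ is read. If
one of them never reads it, both stop at the same certificate and so have
the same winner. Flipping $\ell_i$ negates the votes of row $i$, so the
row supports this winner for at least one value of $\ell_i$. That value
has conditional probability at least $p$. Thus
$p\Pr(i\in U)\le\Pr(i\in U\cap S)$. Summing over $i$ and using
Proposition~\ref{prop:flip} and \eqref{eq:small},
\[
 p\,\E[n-N_\pi]\le\E|U\cap S|\le\E R\le3K^2n^{3/4}.
\]
Markov's inequality now gives
$\Pr(N_\pi\le(1-\varepsilon)n)\le3K^2/(p\varepsilon n^{1/4})$ for every
exact policy and every $\varepsilon>0$. Subtracting the limit in (b) gives
the gap $1/K$.
\end{proof}

\section{Related work}
\label{sec:related}
The model, the prelabel bound and the limits $1/4$, $1/2$ and $1$ are due
to \citet{kuboyama2026labels}, whose proof is the only earlier one we
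know. We keep three of its ideas. The first is a second-moment law of
large numbers for ranks, derived there for two orders from the variance
formula of \citet{hoeffding1951combinatorial}. The second is the threshold
argument for the quarter, which we only condense. The third is that, for
two candidates, a small margin and the scarcity of small rank differences
force a minimum certificate to contain most useful rows.
Proposition~\ref{prop:flip} states this for all certificates and all
rivals at once, which allows it to control acquisition as well.

Bounding certificates by flipping blocks of inputs is standard in decision
tree complexity \citep{buhrman2002complexity}. Pairing inputs that differ
in one bit is also standard. \citet[proof of Theorem 2]{allen2013evaluation},
following \citet{kaplan2005learning}, use it to charge useless queries to
useful ones at a factor $1/p$. Our proof of part (c) applies the same
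charge to the rows that are \emph{not} queried.

\citet{deshpande2014approximation} study the evaluation of linear
threshold functions, which include two-candidate comparisons.
\citet{sui2026certify} compare hindsight certificates with online queries
for top-$k$ selection. In their model candidates share no queries, and
their separation is a worst-case one.

\section{Discussion}
\label{sec:discussion}
Two choices shorten the proof. Placing the label's sign inside $x_i$ lets
one variance bound handle rank differences, margins and supporting rows.
Bounding every certificate removes both the search for an optimal one and
the analysis of the query process. Table~\ref{tab:compare} lists the steps
that are replaced.

\begin{table}[!htbp]
\centering\small
\caption{\textbf{Steps in the two proofs.} The threshold argument for the
quarter is common to both.}
\label{tab:compare}
\begin{tabular}{p{.17\linewidth}p{.43\linewidth}p{.29\linewidth}}\toprule
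Step & \citet{kuboyama2026labels} & This note\\\midrule
Concentration & Hoeffding's formula, then separate conditional moments for
useful rows and for the margin & One covariance bound\\[3pt]
Certificate & Stopping test, covering program, greedy optimality and a
case split on the winner & Flip omitted rows\\[3pt]
Acquisition & Martingale, maximal inequality, completion intervals and a
bound over all large unread sets & Flip one row and reuse the certificate
bound\\[3pt]
$K>2$ & Reductions to pairs, giving a lower bound of $1/2$ for
certificates & No separate step; limit $1-1/K$\\
\bottomrule\end{tabular}
\end{table}

The proof also shows where random errors matter. The certificate limit
holds for any sequence of loss vectors fixed before the orders are drawn,
including error-free ones. For acquisition, iid losses can be replaced by
any loss vector independent of the orders in which each loss, given the
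others, takes both values with probability at least some fixed $p>0$.

\paragraph{Limitations.}
We keep $K$ fixed and assume shared predictions and independent uniform
orders, so the limits need not describe fitted confidence scores. We prove
no matching lower bound for the rate $n^{3/4}$. The original paper also
has finite-pool theorems for candidates with different predictions,
including a stopping test and an LP rounding bound. Their proofs already
take a few lines, and we do not claim to shorten them.

\end{document}
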